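# A short proof of the convergence rate of low-order penalty equations for Cartesian P semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Luo and Xiu (2016) proved that, for a semidefinite linear complementarity problem with the Cartesian P-property, the solutions of their penalty equations of order $1/k$ converge at the rate $O(\lambda^{-k})$ in the penalty parameter $\lambda$. We derive this rate from a sign check on the diagonal entries of a single block. The estimate needs neither an a priori bound on the penalized solutions nor a bound on their infeasibility. It holds for all $\lambda>0$, with an explicit constant that is asymptotically attained in an example. The accompanying existence and uniqueness statements are also proved.

**Keywords:** Semidefinite linear complementarity problem; Power penalty; Cartesian P-property; Error bound

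## 1. Introduction

The semidefinite linear complementarity problem (SDLCP) goes back to Kojima, Shindoh and Hara [6]. It is the analogue of the linear complementarity problem (LCP) for the cone of positive semidefinite matrices. Chen and Qi [1] introduced the Cartesian P-property, which includes both strongly monotone operators and P-matrices, and showed that it makes the SDLCP uniquely solvable.

A power penalty method replaces a complementarity problem by an equation with a penalty term of order $1/k$ and weight $\lambda$. Wang and Yang [10] obtained the error bound $C/\lambda^k$ for a class of LCPs. This rate is called *exponential* in the literature because of its dependence on $k$. Related results followed for nonlinear problems [4,9] and second-order cones [3], and more recently for smoothed penalties on second-order cones [2,7]. The semidefinite case is due to Zhao, Luo and Xiu [11].

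Their setting is the space $\mathbb S$ of block-diagonal real symmetric matrices with blocks of sizes $n_1,\dots,n_m$, and its positive semidefinite cone $\mathbb S_+$. Given a linear map $\mathcal L:\mathbb S\to\mathbb S$ and $Q\in\mathbb S$, the SDLCP asks for $X$ with

$$X\in\mathbb S_+,\qquad \mathcal L(X)+Q\in\mathbb S_+,\qquad \langle X,\mathcal L(X)+Q\rangle=0. \tag{1}$$

The penalty equation is

$$\mathcal L(X)+Q=\lambda[G(X)]^{1/k}. \tag{2}$$

Here $G$ is the Löwner operator (Section 2.2) of a function $g:\mathbb R\to\mathbb R$, which is assumed throughout to satisfy:

- (a) $g$ is continuous and non-increasing;
- (b) $g$ vanishes on $[0,\infty)$;
- (c) for some $a>0$, $g(t)\ge -t$ on $[-a,0)$.

The main result of [11] is that, when $\mathcal L$ has the Cartesian P-property, the solution of (2) converges to that of (1) at the rate $O(\lambda^{-k})$. We prove this under the same hypotheses, for all real $k>0$, with a bound valid for every $\lambda>0$.

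The shortest earlier route to such bounds that we know is the scheme of Wang and Yang. It has three steps:

1. Bound the penalized solutions uniformly in $\lambda$.
2. Use this bound, with Hölder's inequality and equivalence of norms, to show that their negative parts are $O(\lambda^{-k})$.
3. Split the negative part off the error, and estimate the remainder by testing the equivalent variational inequality.

Our estimate omits the first two steps, and it uses no splitting and no variational inequality. The Cartesian P-property bounds the squared error by a multiple of $\sum_i x_id_i$, where the $x_i$ are the eigenvalues of one block of the penalized solution and the $d_i$ are at most of the order of the error. A term of this sum can be positive only if $|x_i|\le(\sigma/\lambda)^k$, where $\sigma$ is the largest eigenvalue of $\mathcal L(X)+Q$ at the solution of (1). The rate follows at once. Large negative eigenvalues need not be ruled out, because their terms have the favourable sign. (We had access to [11] only through its Section 2.1. We take its result as announced in its abstract and introduction, and compare proofs with the scheme of [10], whose method it extends.)

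Comparing the penalty with an upper bound for the exact multiplier is an old idea for obstacle problems. It appears in the Lewy–Stampacchia penalization, where it is combined with a maximum principle; see [5, Chapter IV]. No maximum principle is used here. The auxiliary arguments in Sections 2 and 3.1 are standard, and are included so that no result on complementarity problems has to be quoted. Beyond elementary analysis and linear algebra we use only Brouwer's theorem: a continuous map of a closed Euclidean ball into itself has a fixed point.

Section 2 contains two elementary lemmas. Section 3 treats solvability and then the convergence rate. Section 4 gives two examples solved in closed form.

We write $X_\nu$ for the $\nu$th block of $X$, and set

$$\langle X,Y\rangle_\nu=\operatorname{trace}(X_\nu Y_\nu),\qquad \langle X,Y\rangle=\sum_{\nu=1}^m\langle X,Y\rangle_\nu,\qquad r=\max_\nu n_\nu .$$

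The Frobenius norm is $\|X\|=\langle X,X\rangle^{1/2}$, and $\|\mathcal L\|$ is the induced operator norm. Any other norm on $\mathbb S$ would change only the constants.

## 2. Preliminary results

### 2.1. The SDLCP

If $X,Y\in\mathbb S_+$, then $\langle X,Y\rangle_\nu\ge0$ for every $\nu$. Hence the orthogonality in (1) holds in each block separately.

**Definition 2.1** ([1]). The linear map $\mathcal L$ has the *Cartesian P-property* if $\max_\nu\langle X,\mathcal L(X)\rangle_\nu>0$ whenever $X\ne0$.

For such a map, put $\alpha=\min_{\|X\|=1}\max_\nu\langle X,\mathcal L(X)\rangle_\nu$.

**Lemma 2.1** (cf. [1]). *If $\mathcal L$ has the Cartesian P-property, then $\alpha>0$, and for each $X\in\mathbb S$ there is an index $\nu$ with*

$$\alpha\|X\|^2\le\langle X,\mathcal L(X)\rangle_\nu. \tag{3}$$

*In particular, $\mathcal L$ is invertible.*

**Proof.** The number $\alpha$ is the minimum of a positive continuous function on the unit sphere. Scaling gives (3), which shows that $\mathcal L$ is injective. ∎

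### 2.2. Löwner operators

**Definition 2.2.** The *Löwner operator* of $f:\mathbb R\to\mathbb R$ acts on $\mathbb S$ block by block. It sends a block $\sum_i x_iu_iu_i^T$, where $(u_i)$ is an orthonormal basis, to $\sum_i f(x_i)u_iu_i^T$.

The right-hand side of (2) is the Löwner operator $P_\lambda$ of

$$p(t)=\lambda g(t)^{1/k}.$$

By (a) and (b), $p$ is continuous, non-increasing, nonnegative, and zero on $[0,\infty)$. So $P_\lambda$ takes values in $\mathbb S_+$ and vanishes on $\mathbb S_+$.

**Lemma 2.2.** *The map $P_\lambda$ is continuous, and for all $X,Y\in\mathbb S$ and all $\nu$,*

$$\langle X-Y,P_\lambda(X)-P_\lambda(Y)\rangle_\nu\le0. \tag{4}$$

**Proof.** Approximating $p$ uniformly by polynomials on a compact interval shows that, on any bounded set, $P_\lambda$ is a uniform limit of polynomial maps. It is therefore continuous.

Take spectral decompositions $X_\nu=\sum_i x_iu_iu_i^T$ and $Y_\nu=\sum_j y_jv_jv_j^T$. The numbers $(u_i^Tv_j)^2$ sum to $1$ over either index, so the left-hand side of (4) equals

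$$\sum_{i,j}(x_i-y_j)\bigl(p(x_i)-p(y_j)\bigr)(u_i^Tv_j)^2 .$$

Every term is nonpositive. ∎

## 3. Convergence analysis

### 3.1. Solvability

We use the classical retraction argument of Schaefer [8].

**Proposition 3.1.** *Let $\mathcal L$ have the Cartesian P-property and let $k>0$. Then (2) has exactly one solution $X_\lambda$ for each $\lambda>0$, and (1) has a solution.*

**Proof.** Put $T(X)=\mathcal L^{-1}(P_\lambda(X)-Q)$ and fix $R>\|Q\|/\alpha$. By Brouwer's theorem, the map $X\mapsto R\,T(X)/\max\{R,\|T(X)\|\}$ has a fixed point in the ball $\|X\|\le R$. Thus $X=tT(X)$ with $0<t\le1$, and $\|X\|=R$ if $t<1$. By (3), and (4) with $Y=0$, there is an index $\nu$ with

$$\alpha\|X\|^2\le t\langle X,P_\lambda(X)-Q\rangle_\nu\le\|X\|\,\|Q\|.$$

Hence $\|X\|\le\|Q\|/\alpha<R$, so $t=1$ and $X$ solves (2). If $Y$ also solves (2), then $\mathcal L(X-Y)=P_\lambda(X)-P_\lambda(Y)$, and (3) and (4) give $X=Y$.

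Since $\|X_\lambda\|\le\|Q\|/\alpha$, the family $X_\lambda$ has a cluster point $X^*$ as $\lambda\to\infty$. Dividing (2) by $\lambda$ and passing to the limit gives $[G(X^*)]^{1/k}=0$. By (a) and (c), $g$ is positive on $(-\infty,0)$, so $X^*\in\mathbb S_+$. The relations $\mathcal L(X_\lambda)+Q\in\mathbb S_+$ and $\langle X_\lambda,\mathcal L(X_\lambda)+Q\rangle\le0$ also pass to the limit. As two elements of $\mathbb S_+$ have nonnegative inner product, $X^*$ solves (1). ∎

### 3.2. The convergence rate

**Theorem 3.1.** *Let $\mathcal L$ have the Cartesian P-property, let $g$ satisfy (a)–(c), and let $Q\in\mathbb S$ and $k>0$. Then (1) has a unique solution $X^*$, and for every $\lambda>0$ the unique solution $X_\lambda$ of (2) satisfies*

$$\|X_\lambda-X^*\|\le\frac{C}{\lambda^k},\qquad C=\frac{\sqrt r\,\sigma^k}{\alpha}\max\Bigl\{\|\mathcal L\|,\frac\sigma a\Bigr\}, \tag{5}$$

*where $\sigma$ is the largest eigenvalue of $\mathcal L(X^*)+Q$.*

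**Proof.** By Proposition 3.1, $X_\lambda$ exists and is unique, and (1) is solvable. Let $X^*$ be any solution of (1), and put

$$W=\mathcal L(X^*)+Q,\qquad E=X_\lambda-X^*,\qquad \delta=(\sigma/\lambda)^k .$$

Then $\mathcal L(E)=P_\lambda(X_\lambda)-W$. Choose $\nu$ so that (3) holds for $E$. In an orthonormal eigenbasis of $(X_\lambda)_\nu$, with eigenvalues $x_i$, the diagonal entries of $\mathcal L(E)_\nu$ are

$$d_i=p(x_i)-w_i,$$

where $w_i\in[0,\sigma]$ are the diagonal entries of $W_\nu$ in that basis. Complementarity gives $\langle X^*,\mathcal L(E)\rangle_\nu=\langle X^*,P_\lambda(X_\lambda)\rangle_\nu\ge0$. Therefore

$$\alpha\|E\|^2\le\langle E,\mathcal L(E)\rangle_\nu\le\langle X_\lambda,\mathcal L(E)\rangle_\nu=\sum_i x_id_i. \tag{6}$$

Suppose that $\delta\le a$, as is the case for all large $\lambda$. Then $p(-\delta)\ge\lambda\delta^{1/k}=\sigma$ by (b) and (c). Now check the signs:

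- if $x_i\ge0$, then $d_i=-w_i\le0$;
- if $x_i\le-\delta$, then $d_i\ge\sigma-w_i\ge0$.

So $x_id_i\le0$ unless $|x_i|<\delta$. By (6) and the Cauchy–Schwarz inequality,

$$\alpha\|E\|^2\le\delta\sum_i|d_i|\le\delta\sqrt r\,\|\mathcal L(E)\|\le\delta\sqrt r\,\|\mathcal L\|\,\|E\|,$$

which gives (5).

If instead $\delta>a$, note that $\langle E,P_\lambda(X_\lambda)\rangle_\nu\le0$ by (4) with $Y=X^*$. Then

$$\alpha\|E\|^2\le-\langle E,W\rangle_\nu\le\sqrt r\,\sigma\|E\|\le\delta\sqrt r\,\frac\sigma a\,\|E\|,$$

which again gives (5).

Finally, (5) shows that every solution of (1) equals $\lim_{\lambda\to\infty}X_\lambda$, so there is only one. ∎

## 4. Examples

In both examples $g(t)=\max\{-t,0\}$, so (c) holds for every $a>0$.

**Example 4.1** (sharpness). Let $m=1$, let $\mathcal L$ be the identity, and let $Q=\sigma I$ with $\sigma>0$. Take $a=\sigma$. Then $X^*=0$ and $\alpha=\|\mathcal L\|=1$, so $C=\sqrt r\,\sigma^k$. The solution of (2) is $X_\lambda=-\tau I$, where $\tau\in(0,\sigma)$ solves $\sigma-\tau=\lambda\tau^{1/k}$. As $\lambda\to\infty$ we have $\tau\to0$, and

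$$\frac{\|X_\lambda-X^*\|}{C/\lambda^k}=\Bigl(1-\frac\tau\sigma\Bigr)^k\longrightarrow1.$$

Thus the exponent in (5) cannot be increased, and $C$ cannot be multiplied by any factor less than $1$.

**Example 4.2** (eigenvalues below $-\delta$). Let $\mathbb S$ consist of the matrices $\operatorname{diag}(x_1,x_2)$. Take $k=1$, $Q=I$ and

$$\mathcal L(\operatorname{diag}(x_1,x_2))=\operatorname{diag}(x_1-3x_2,\;x_2).$$

This map has the Cartesian P-property: use the second block if $x_2\ne0$, and the first otherwise. It is not monotone, since $\langle I,\mathcal L(I)\rangle=-1$. Here $X^*=0$, $\sigma=1$, $\delta=1/\lambda$, and

$$X_\lambda=-\operatorname{diag}\Bigl(\frac{\lambda+4}{(\lambda+1)^2},\ \frac1{\lambda+1}\Bigr).$$

The first entry is less than $-\delta$ for every $\lambda>1/2$. So the bound $X_\lambda+\delta I\in\mathbb S_+$, which the analogy with obstacle problems would suggest, is false in general. The sign check in Theorem 3.1 makes such a bound unnecessary.
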